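# Maximal Sets of Mixing Matrices for Arbitrary Weak-Label Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how large a set of mixing matrices a single loss can tolerate when learning $c$ classes from $d\ge c$ weak labels. Cid-Sueiro, García-García and Santos-Rodríguez described these sets for linear transformations of conventional losses, that is, for losses based on virtual labels. We treat all losses. Measuring a set by the topological dimension of its compact subsets, we show that the maximum is $dc-c^2+1$ for classification calibration and $dc-c^2$ for strict properness. The gap is therefore one, rather than the $c$ suggested by the earlier bounds. Our main result is a converse to the virtual label construction. For $c\ge4$, if any loss is calibrated on a $C^2$ family of dimension greater than $dc-c^2-c+2$, then, off a nowhere dense subset, the family locally admits a common matrix of virtual labels. For $d>c$, a convex quadratic loss shows that this threshold is exact. We also find the exact thresholds for two and three classes and for proper losses.

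## 1 Introduction

In learning from weak labels, the class of each instance is observed through a random mechanism described by a mixing matrix. Noisy, partial and complementary labels are examples. The matrix is seldom known exactly, and it may change with the instance. A useful loss should therefore be consistent for a whole set of mixing matrices.

This viewpoint was developed for proper losses in [3], and for classification and ranking by Cid-Sueiro, García-García and Santos-Rodríguez [4]. The main theorems of [4] identify the maximal sets of mixing matrices for a linear transformation of a conventional loss, and bound their dimension. Such transformations are also known as backward corrections [7, 8, 9]. Other constructions have since been studied, including forward corrections [8] and forward-backward losses, for which [1] gives sufficient conditions for properness and calibration. Yoshida et al. [14] characterized all the losses that are proper for one fixed matrix. Their representation contains a free term that has no effect at that matrix, but does affect properness at other matrices. For noisy labels, Zhu et al. [15] showed that only symmetric noise preserves the Bayes class for every posterior, and Bakshi and Maity [2] studied non-identifiability under unknown noise rates.

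These results leave two questions open. Can some other kind of loss be calibrated for a set of higher dimension than those in [4]? And how large can a set be if it admits a calibrated loss but no virtual labels? To our knowledge, neither has been answered. Our contributions are as follows.

1. The bound $dc-c^2+1$ of [4] holds for every compact family on which some loss is classification calibrated. The corresponding bound for strict properness is $dc-c^2$, which corrects a count in [4]. Both are attained (Section 3.2).
2. Large families force virtual labels. For proper losses, this holds above dimension $dc-c^2-c+1$ with no regularity assumption. For classification and $c\ge4$, it holds locally and generically on $C^2$ families above dimension $dc-c^2-c+2$. For $c\ge3$, a version for the top dimension holds for all compact families (Section 3.3).
3. For all $d>c\ge2$, explicit losses show that our thresholds for proper losses and for $C^2$ families cannot be lowered (Section 4).
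4. For any loss built from algebraic operations, exponentials and logarithms, finitely many convex quadratic losses cover its maximal set, apart from a subset of at most the threshold dimension (Section 5).

## 2 Formulation

### 2.1 Notation

Throughout, $d\ge c\ge2$ and
$$N=c(d-c).$$
We write $e_i$ for the unit vectors, $e_{ij}=e_i-e_j$, and $\mathbf 1$ for an all-ones vector. The $c\times c$ matrices $J=\mathbf 1\mathbf 1^\top/c$ and $P=I-J$ are complementary projections. The set of $d\times c$ matrices with stochastic columns is $\mathcal M$, and $\Delta$ is the set of strictly positive probability vectors in $\mathbb R^c$. If a vector has a unique largest component, we call its index the *class* of the vector.

For $\mathcal Q\subset\mathcal M$, $\dim\mathcal Q$ is the largest covering dimension of a compact subset of $\mathcal Q$. This is the usual dimension for convex sets, manifolds and semialgebraic sets.

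A set or function is *definable* if it is first-order definable in the real field with exponentiation, which is an o-minimal structure [13]. This covers every loss given by a finite formula in arithmetic operations, powers, exponentials, logarithms and comparisons.

### 2.2 Learning from Weak Labels

We index the weak labels by $z\in\{1,\dots,d\}$. At a given instance, the class posterior $\eta$ and the weak label posterior $p$ are related by $p=M\eta$, with $M\in\mathcal M$.

A *weak loss* is any function $\Psi:\{1,\dots,d\}\times\mathcal F\to(-\infty,\infty]$, where $\mathcal F\subset\mathbb R^c$. Its conditional risk is $\sum_z p_z\Psi(z,f)$, with $0\cdot\infty=0$. Neither continuity nor convexity is assumed.

### 2.3 Classification Calibration, Ranking Calibration and Properness

We use the notions of [4].

**Definition 1.** Suppose that, for every probability vector $\eta$, the conditional risk at $M\eta$ attains its minimum. The loss is

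- *classification calibrated* (CC) for $M$ if, whenever $\eta$ has class $i$, every minimizer $f^*$ has class $i$;
- *ranking calibrated* (RC) for $M$ if $\eta_i>\eta_j$ implies $f_i^*>f_j^*$ for every minimizer;
- *strictly proper* for $M$ if $\eta$ is always the unique minimizer.

The *maximal sets* $\mathcal Q_{cc}(\Psi)\supset\mathcal Q_{rc}(\Psi)\supset\mathcal Q_p(\Psi)$ consist of all the matrices with the respective property. They are definable if $\Psi$ is.

**Definition 2.** A set $\mathcal Q\subset\mathcal M$ is *separated* if $M\eta\ne M'\eta'$ whenever $M,M'\in\mathcal Q$ and $\eta,\eta'\in\Delta$ have two different classes.

The set $\mathcal Q_{cc}(\Psi)$ is separated, because the minimizers depend only on $p$. This is the only consequence of calibration that we use. Our bounds thus apply to any method that recovers the Bayes class from $p$. In particular, they apply under the definition of calibration in [12], which does not require minimizers to exist.

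## 3 Weak Loss Characterization

### 3.1 Virtual Label Representation

A $c\times d$ matrix $Y$ of *virtual labels* turns a conventional loss $\tilde\Psi$ into the weak loss
$$\Psi(z,f)=\sum_jY_{jz}\tilde\Psi(j,f).\tag{1}$$
Theorems 2–4 of [4] associate with (1) the sets
$$\mathcal W_p(Y)=\{M\in\mathcal M:YM=\alpha I\text{ for some }\alpha>0\},$$
$$\mathcal W(Y)=\{M\in\mathcal M:PYM=\lambda P\text{ for some }\lambda>0\},$$
the first for properness and the second for both kinds of calibration. The second condition is equivalent to the form $YM=\lambda I+\mathbf 1v^\top$ used there. If $\mathcal W(Y)$ is nonempty, replacing $Y$ by $PY+\mathbf 1\mathbf 1^\top/c$ gives a full rank matrix with the same set $\mathcal W(Y)$.

### 3.2 Maximal Sets of Mixing Matrices

We first show that no loss improves on the best dimension available from (1).

**Theorem 1.** *Every weak loss satisfies*
$$\dim\mathcal Q_p(\Psi)\le N,\qquad \dim\mathcal Q_{rc}(\Psi)\le\dim\mathcal Q_{cc}(\Psi)\le N+1.$$
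*A single convex loss of the form (1) attains all these bounds.*

*Proof.* See the Appendix.

Theorem 2 of [4] states the smaller bound $N-c+1$ for properness. That count treats the column sum constraints on $M$ as independent of $YM=\alpha I$. When $\mathbf 1^\top Y=\mathbf 1^\top$, they only impose $\alpha=1$, and the dimension can be $N$. The best calibrated losses therefore gain exactly one dimension over the best proper losses. The proof identifies this dimension: it corresponds to symmetric noise $\lambda P+J$ acting on the true class before mixing.

### 3.3 Necessity of Virtual Labels

We now ask when a set that admits some loss must also admit virtual labels. For properness, the answer is global.

**Theorem 2.** *For any weak loss with $\dim\mathcal Q_p(\Psi)>N-c+1$, there is one matrix $Y$ such that $YM=I$ for all $M\in\mathcal Q_p(\Psi)$.*

*Proof.* See the Appendix.

Classification is harder, since $\mathcal Q_{cc}(\Psi)$ need not be convex and the decision boundaries in $p$ may be curved. Define
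$$D=\begin{cases}N+1,&c=2,\\ N,&c=3,\\ N-c+2,&c\ge4.\end{cases}$$
Matrices in a separated set have rank $c$ (Lemma 2 below). The *regular part* of a separated $C^2$ submanifold is the set where the differential of the column space map $M\mapsto\operatorname{col}M$ has locally constant rank. It is open and dense in the submanifold. The following is our main result.

**Theorem 3.** *Let $\mathcal Q$ be separated, for example any subset of $\mathcal Q_{cc}(\Psi)$ for any weak loss $\Psi$.*

*(a) If $\mathcal Q$ is a $C^2$ submanifold of dimension greater than $D$, then each connected component of its regular part is contained in a single set $\mathcal W(Y)$.*

*(b) If $\mathcal Q$ is definable, there are finitely many matrices $Y_1,\dots,Y_r$ such that*
$$\dim\Big(\mathcal Q\setminus\bigcup_{i=1}^r\mathcal W(Y_i)\Big)\le D.$$

*Proof.* See the Appendix.

In the top dimension, smoothness and definability can be dropped.

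**Theorem 4.** *Let $c\ge3$. For any weak loss and any compact $\mathcal K\subset\mathcal Q_{cc}(\Psi)$, there are countably many matrices $Y_i$ such that $\dim\big(\mathcal K\setminus\bigcup_i\mathcal W(Y_i)\big)\le N$.*

*Proof.* See the Appendix.

Thus, with three or more classes, the sets found in [4] account for every compact family of dimension $N+1$, up to a remainder of lower dimension.

## 4 Losses Beyond Virtual Labels

The thresholds in Theorems 2 and 3 are exact.

**Theorem 5.** *Let $d>c\ge2$.*

*(a) Some continuous semialgebraic loss is strictly proper on a convex manifold of dimension $N-c+1$, no nonempty open part of which lies in any $\mathcal W_p(Y)$.*

*(b) Some continuous semialgebraic loss is RC on a smooth semialgebraic manifold of dimension $D$, no nonempty open part of which lies in any $\mathcal W(Y)$.*

*For $c\ge4$, one convex quadratic loss satisfies both statements.*

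A semialgebraic subset with empty interior in these manifolds has smaller dimension. Hence removing finitely many sets $\mathcal W(Y)$ from the manifold in (b) leaves dimension $D$.

*Proof.* Fix $M_0\in\mathcal M$ of rank $c$ with positive entries, and a left inverse $L$ with $\mathbf 1^\top L=\mathbf 1^\top$ (see (3)). Fix $\tau\ne0$ with $\tau^\top M_0=0$ and all $|\tau_z|<1$. The linear map $M\mapsto(LM,\tau^\top M)$ is onto, and its kernel has dimension $N-c$. All families below are restricted to matrices in $\mathcal M$ with positive entries, and all contain $M_0$. Four examples cover the cases.

**Example 1 (Part (a) for $c\ge3$, part (b) for $c\ge4$).** Let $a\perp\mathbf 1$ be a unit vector, and take the strictly convex loss
$$\Psi(z,f)=\tfrac12\|f\|^2+\tfrac12\tau_z(a^\top f)^2-f^\top Le_z.\tag{2}$$
Consider the family
$$LM=\lambda(P+t\,aa^\top)+J,\qquad \tau^\top M=t\mathbf 1^\top,\qquad \lambda>0,\ |t|<1.$$
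It has dimension $N-c+2$. The unique minimizer of the risk is
$$(I+t\,aa^\top)^{-1}LM\eta=(\lambda P+J)\eta.$$
So the loss is RC on the family, and strictly proper on the convex slice $\lambda=1$, which has dimension $N-c+1$.

Suppose that an open part of a slice with fixed $\lambda$ lies in $\mathcal W(Y)$. If $Lv=0$ and $\tau^\top v=0$, varying $M$ along $ve_1^\top$ shows that $PYve_1^\top$ is a multiple of $P$. Since $\operatorname{rank}P\ge2$, we get $PYv=0$. Thus $PY=CL+g\tau^\top$ for some $C$ and $g$, and
$$PYM=C(\lambda P+J)+t(\lambda Caa^\top+g\mathbf 1^\top)$$
is a multiple of $P$ for an interval of values of $t$. The constant term gives $C=\mu P$. The linear term, multiplied by $P$ on the right, shows that $\lambda\mu\,aa^\top$ is a multiple of $P$, so $\mu=0$. Then $PYMP=0$, contradicting $M\in\mathcal W(Y)$. Both claims follow, because $\mathcal W_p(Y)\subset\mathcal W(Y)$.

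**Example 2 (Part (b) for $c=3$).** Put $h_{12}=L^\top e_{12}+\tau$, $h_{23}=L^\top e_{23}$ and $h_{31}=L^\top e_{31}$. These vectors and $\mathbf 1$ are linearly independent. The family
$$h_{ij}^\top M=\lambda_{ij}e_{ij}^\top,\qquad\lambda_{ij}>0,\qquad ij\in\{12,23,31\},$$
is convex and has dimension $N$. With $\operatorname{sat}(x)=\max(-1,\min(1,x))$, let
$$\Psi(z,f)=-\sum_{ij}(h_{ij})_z\operatorname{sat}(f_i-f_j).$$
The risk is at least $-\sum\lambda_{ij}|\eta_i-\eta_j|$. Equality holds at a large multiple of $\eta$, and it forces $f_i-f_j\ge1$ whenever $\eta_i>\eta_j$. Hence the loss is RC.

As $M$ ranges over the affine hull of the family and $\eta$ over $e_{ij}^\perp$, the vectors $M\eta$ span $h_{ij}^\perp$. If an open part lay in $\mathcal W(Y)$, each $Y^\top e_{ij}$ would therefore be a multiple of $h_{ij}$. These three vectors sum to zero, so all would vanish, which is impossible.

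**Example 3 (Part (b) for $c=2$).** Put $y=L^\top e_{12}$ and $h(p)=y^\top p-(\tau^\top p)^2$. Near $M_0$, the equation $h(M\mathbf 1/2)=0$ defines a manifold of dimension $2d-3=N+1$. For $M$ close to $M_0$, $h(M\eta)$ increases strictly with $\eta_1\in[0,1]$. On the manifold, it thus has the sign of $\eta_1-\eta_2$. With $g=f_1-f_2$, let
$$\Psi(z,f)=\tfrac12g^2+\tfrac12f_2^2+\tau_zgf_2-y_zg-\tau_zf_2.$$
The minimizer has $g=h(p)/(1-(\tau^\top p)^2)$, so the loss is RC.

On any open part of the manifold, the vectors $M\mathbf 1/2$ fill an open part of the parabolic cylinder $\{h=0,\ \mathbf 1^\top p=1\}$, and so span $\mathbb R^d$. On $\mathcal W(Y)$, they are all orthogonal to the nonzero vector $Y^\top e_{12}$.

**Example 4 (Part (a) for $c=2$).** Put $y=L^\top e_2$. The family $y^\top M=(t,1+t)$, $\tau^\top M=(t,2t)$, $t<1$, has dimension $N-1$. For probability vectors $f$, let
$$\Psi(z,f)=\int_0^{f_2}\big[(1+s)(s-y_z)+\tau_z\big]\,ds.$$
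The expected integrand is $(s-\eta_2)(1+s-t)$, so the loss is strictly proper.

Suppose that $YM$ is a multiple of $I$ on an open part. Rank one variations, as in Example 1, show that the rows of $Y$ are combinations of $\mathbf 1,y,\tau$. The vanishing of the off-diagonal entries then gives $YM=\operatorname{diag}(\kappa(2-t),\kappa'(1-t))$ for constants $\kappa,\kappa'$. Equality of the diagonal entries on an interval forces $YM=0$. ∎

## 5 Convexity

For any $Y$, the least squares loss
$$\Psi_Y(z,f)=\|f-Ye_z\|^2$$
is convex and nonnegative, and its risk is minimized only at $YM\eta$. It is RC on $\mathcal W(Y)$, and strictly proper when $YM=I$. Convex losses for given virtual labels are well known [4, 9, 14]. Theorems 2 and 3 show that they also cover the large families served by other losses.

**Corollary 1.** *For every definable weak loss $\Psi$, there are finitely many matrices $Y_i$ such that $\mathcal Q_{cc}(\Psi)\setminus\bigcup_i\mathcal Q_{rc}(\Psi_{Y_i})$ has dimension at most $D$. For every weak loss with $\dim\mathcal Q_p(\Psi)>N-c+1$, there is a $Y$ with $\mathcal Q_p(\Psi)\subset\mathcal Q_p(\Psi_Y)$.*

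At the threshold, a further mechanism is available. In the convex loss (2), the curvature depends on the weak label, and this compensates for the unknown parameter $t$.

## 6 Conclusions

We have determined the largest dimension of the maximal set of an arbitrary weak loss. We have also found the exact dimension above which virtual labels are forced, for all proper losses and for smooth or definable calibrated families. For arbitrary compact families, the structural result covers only the top dimension. We claim no structure below the thresholds, where models with many prescribed zeros may lie.

## Appendix

### Preliminaries

We use three facts on the dimension of separable metric spaces [6].

- **(D1)** If $g$ is continuous on a compact space $\mathcal K$ and its fibres have dimension at most $r$, then $\dim\mathcal K\le\dim g(\mathcal K)+r$.
- **(D2)** A countable union of compact sets of dimension at most $r$ has dimension at most $r$.
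- **(D3)** A subset of an $N$-manifold with empty interior has dimension at most $N-1$.

We also use the following facts [5]. A definable set has finitely many connected components and is a finite union of definable $C^2$ submanifolds. A definable nowhere dense subset of a definable manifold has smaller dimension.

For distinct indices, put
$$F_{ij}=e_{ij}^\perp,\qquad F_{ijl}=F_{ij}\cap F_{jl},\qquad C_{ij}=\{\eta\in\Delta:\eta_i=\eta_j>\eta_l\text{ for all }l\ne i,j\}.$$
The cone over $C_{ij}$ is open in $F_{ij}$.

Let $n=d-c$. When $n=0$, matrices with $n$ rows are empty and the arguments remain valid. To a matrix $M\in\mathcal M$ of rank $c$ we attach
$$L=L_M=P(M^\top M)^{-1}M^\top+\mathbf 1\mathbf 1^\top/c\tag{3}$$
and an $n\times d$ matrix $\Pi$ with kernel $\operatorname{col}M$. Then $LM=I$ and $\mathbf 1^\top L=\mathbf 1^\top$. The pair $(Lp,\Pi p)$ gives linear coordinates on $\mathbb R^d$, and
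$$\Pi p=0\ \Longrightarrow\ p=MLp.\tag{4}$$
The Grassmannian of $c$-dimensional subspaces of $\mathbb R^d$ has dimension $N$. Near $\operatorname{col}M$, the subspace $\operatorname{col}M'$ has the chart coordinate $\beta=\Pi M'(LM')^{-1}$. The differential of this expression at $M$ is $X\mapsto\Pi X$.

The first lemma is the calculation behind Theorem 3 of [4].

**Lemma 1.** *If a $c\times c$ matrix $A$ maps every $F_{ij}$ into itself, then $PA$ is a multiple of $P$.*

*Proof.* We have $e_{ij}^\top A=\lambda_{ij}e_{ij}^\top$. The relations $e_{ij}+e_{jl}=e_{il}$ force all the $\lambda_{ij}$ to agree. ∎

**Lemma 2.** *Let $\mathcal Q$ be separated and $M\in\mathcal Q$. Then $M$ has rank $c$. Every $M'\in\mathcal Q$ sufficiently close to $M$ and with the same column space has the form $M(\lambda P+J)$.*

*Proof.* If $Mv=0$ with $v\ne0$, then $\mathbf 1^\top v=0$. For small $\varepsilon$ and generic $\eta$ close enough to $\mathbf 1/c$, the vectors $\eta\pm\varepsilon v$ have different classes and the same image. This contradicts separation.

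Now write $M'=MA$, where $A=LM'$ is close to $I$ and $\mathbf 1^\top A=\mathbf 1^\top$. Fix a basis of each $F_{ij}$ inside $C_{ij}$. For a basis vector $\eta$, the vector $A\eta$ lies in $\Delta$, and its components $i,j$ exceed the others. Suppose that $(A\eta)_i>(A\eta)_j$. Then, for small $\varepsilon>0$, $\zeta=\eta-\varepsilon e_{ij}$ has class $j$ while $A\zeta$ has class $i$. This is impossible, since $M'\zeta=MA\zeta$. By symmetry, $A\eta\in F_{ij}$. Lemma 1 gives $A=\lambda P+J$. ∎

Next, let $T$ be a linear space of $d\times c$ matrices. Let $\mathcal R$ be the orthogonal complement of $\Pi T$ in $\mathbb R^{n\times c}$, and put
$$k=\dim\mathcal R,\qquad E=\operatorname{span}\{\eta:u\eta^\top\in\mathcal R\text{ for some }u\ne0\}.$$
Matrices $u_r\eta_r^\top$ with nonzero $u_r$ and independent $\eta_r$ are independent, so $\dim E\le k$. For $\eta\notin E$, the map $X\mapsto\Pi X\eta$ from $T$ to $\mathbb R^n$ is onto.

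The next lemma is a variant, after transposition, of de Seguins Pazzis's representation lemma for range-compatible maps [10, Lemma 8]; see also [11]. We need a hypothesis that holds only on an open set, and a description of the borderline case, so we give a full proof.

**Lemma 3.** *Let $F\subset\mathbb R^c$ be a subspace of dimension $s>k$, and let $\phi:T\times F\to\mathbb R$ be bilinear. Suppose that, for all $\eta$ in a nonempty open subset of $F$, $\Pi X\eta=0$ implies $\phi(X,\eta)=0$. Then there is a unique $w:F\setminus E\to\mathbb R^n$ with*
$$\phi(X,\eta)=w(\eta)^\top\Pi X\eta\qquad(X\in T).$$
*If $w$ is not constant, then $k=s-1$, and there are vectors $w_0$ and $u\ne0$ and independent linear forms $\ell,\ell'$ on $F$ such that*
$$w=w_0+(\ell'/\ell)u,\qquad E=\ker\ell\subset F,\qquad\mathcal R=\{u\eta^\top:\eta\in E\}.\tag{5}$$

*Proof.* The map $X\mapsto(\Pi X\eta,\phi(X,\eta))$ has rank at most $n$ for $\eta$ in an open set. Its minors are polynomials in $\eta$, so this holds on all of $F$. Off $E$, its first component is onto. Hence $w$ exists, is unique, and is a rational function, homogeneous of degree zero.

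Let $V$ be the space of linear forms on $F$, viewed inside the field of rational functions. For $C\in\mathbb R^{n\times c}$, let $\sigma(C)$ be the function $w(\eta)^\top C\eta$ modulo $V$. The linear map $\sigma$ vanishes on $\Pi T$, so its image satisfies
$$\dim\Big(V+\sum_rw_rV\Big)\Big/V\le k\le s-1.\tag{6}$$

Suppose that a component, say $w_1$, is not constant. Then $s\ge2$. If $w_1\ell=\ell'$ for nonzero $\ell,\ell'\in V$, these forms are independent. In that case, for $m\in V$, the function $w_1m=\ell'm/\ell$ is linear only if $m$ is a multiple of $\ell$. Thus $\dim(V\cap w_1V)\le1$, and $(V+w_1V)/V$ has dimension at least $s-1$. Equality must hold throughout (6). It follows that
$$k=s-1,\qquad w_1=\ell'/\ell,\qquad\ker\sigma=\Pi T,\qquad w_rV\subset V+w_1V\text{ for all }r.$$

Put $h=\ell w_r$. Then $hm\in\ell V+\ell'V$ for every $m\in V$. Taking two independent forms $m$ shows that $h$ is a polynomial, hence linear. It vanishes on $\ker\ell\cap\ker\ell'$, so it is a combination of $\ell$ and $\ell'$. This gives the form of $w$ in (5). Finally, $\sigma(C)=0$ exactly when $u^\top C$ vanishes on $\ker\ell$, which determines $\mathcal R$ and $E$. ∎

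### Proof of Theorem 1

Let $\mathcal K$ be compact and separated. By Lemma 2, each fibre of the column space map on $\mathcal K$ is locally contained in a line, so it has dimension at most one. By (D1), $\dim\mathcal K\le N+1$.

If $\mathcal K\subset\mathcal Q_p(\Psi)$, and both $M$ and $M(\lambda P+J)$ belong to $\mathcal K$, uniqueness of the minimizer gives $(\lambda P+J)\eta=\eta$ for all $\eta\in\Delta$ near $\mathbf 1/c$. Hence $\lambda=1$. The fibres are then finite, and $\dim\mathcal K\le N$.

For attainment, take $M_0\in\mathcal M$ of rank $c$ with positive entries, and $L=L_{M_0}$. The loss
$$\Psi(z,f)=\sum_jL_{jz}\|f-e_j\|^2=\|f\|^2-2f^\top Le_z+1$$
is convex, with unique risk minimizer $LM\eta$. It is strictly proper when $LM=I$, and RC when $LM=\lambda P+J$ with $\lambda>0$. Either equation implies $\mathbf 1^\top M=\mathbf 1^\top$. Near $M_0$, they therefore define subsets of $\mathcal M$ of dimensions $N$ and $N+1$. ∎

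### Proof of Theorem 2

The inequalities that define strict properness are preserved by convex combinations of mixing matrices, so $\mathcal Q_p(\Psi)$ is convex. We may assume that it is nonempty. Take $M$ in its relative interior, and let $T$ be its direction space.

If $X\in T$, $\eta\in\Delta$ and $\Pi X\eta=0$, then (4) gives
$$(M+tX)\eta=M(\eta+tLX\eta).$$
For small $t$, uniqueness of the minimizer forces $LX\eta=0$. In particular, $\Pi X=0$ implies $X=0$. Therefore $k=N-\dim T\le c-2$.

Apply Lemma 3 with $F=\mathbb R^c$ to each form $e_i^\top LX\eta$. Since $k\ne c-1$, all the resulting functions $w$ are constant. So there is a matrix $W$ with $LX=W\Pi X$ on $T$. The matrix $Y=L-W\Pi$ satisfies $Y(M+X)=I$ for all $X\in T$. ∎

### Proof of Theorem 3

We prove (a) in five steps. Let $m=\dim\mathcal Q>D$. The proof of Theorem 1 gives $m\le N+1$, so $c\ge3$. Fix a regular point $M$, and let $T$ be the tangent space there.

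**Step 1: The number $k$ is small.** By the constant rank theorem, the fibre of the column space map is, near $M$, a manifold of dimension $m-\dim\Pi T$. By Lemma 2, this is at most one. Thus $k\le N-m+1$, which gives
$$k\le c-2,\qquad\text{and }k=0\text{ if }c=3.\tag{7}$$

**Step 2: Ties are preserved to first order.** Put $\phi_{ij}(X,\eta)=e_{ij}^\top LX\eta$. Let $\eta\in C_{ij}\setminus E$, and let $X\in T$ satisfy $\Pi X\eta=0$. We claim that $\phi_{ij}(X,\eta)=0$.

Write $\xi=LX\eta$, so that $\mathbf 1^\top\xi=0$. The map $(M',\zeta)\mapsto\Pi M'\zeta$ on $\mathcal Q\times\Delta$ is a submersion at $(M,\eta)$, and its differential vanishes on $(X,-\xi/2)$. Its zero set therefore contains a curve $(M_t,\zeta_t)$ through $(M,\eta)$ with this velocity. By (4), $M_t\zeta_t=M\zeta_t'$, where
$$\zeta_t=\eta-\tfrac t2\xi+o(t),\qquad\zeta'_t=LM_t\zeta_t=\eta+\tfrac t2\xi+o(t).$$
If $\xi_i\ne\xi_j$, these two vectors of $\Delta$ have different classes for small $t>0$. Separation proves the claim.

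Lemma 3 now gives functions $w_{ij}=-w_{ji}$ with
$$\phi_{ij}(X,\eta)=w_{ij}(\eta)^\top\Pi X\eta\qquad(\eta\in F_{ij}\setminus E).\tag{8}$$
Since $\phi_{ij}+\phi_{jl}+\phi_{li}=0$, and $X\mapsto\Pi X\eta$ is onto for $\eta\notin E$,
$$w_{ij}+w_{jl}+w_{li}=0\quad\text{on }F_{ijl}\setminus E.\tag{9}$$

**Step 3: Every $w_{ij}$ is constant.** Suppose that $w_{12}$ is not. By Lemma 3 and (7), $c\ge4$, and (5) holds with $F=F_{12}$ and $\dim E=c-2$. By the same lemma, $w_{ij}$ is constant whenever $E\not\subset F_{ij}$.

Fix $l\ge3$. If $F_{12l}=E$, the form $\eta_1-\eta_l$ on $F_{12}$ is a multiple of $\ell$. Otherwise, neither $F_{1l}$ nor $F_{2l}$ contains $E$, so (9) makes $\ell'/\ell$ a constant $\kappa$ on $F_{12l}\setminus E$. Then $\eta_1-\eta_l$ is a multiple of $\ell'-\kappa\ell$. Hence the $c-2$ independent forms $\eta_1-\eta_l$ all lie in the span of $\ell,\ell'$. This is a contradiction for $c\ge5$.

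For $c=4$, it shows that $\ell(\mathbf 1)=\ell'(\mathbf 1)=0$. So $E=\operatorname{span}(\mathbf 1,q)$ for some $q=(0,0,q_3,q_4)^\top\ne0$. There are two cases.

*Case (i): $0,q_3,q_4$ are distinct.* The other five functions $w_{ij}$, $i<j$, are constant, and no $F_{ijl}$ equals $E$. Equation (9) for the triples $134$ and $234$ gives $w_{13}-w_{23}=w_{14}-w_{24}$. By (9) again, $\ell'/\ell$ takes the same value $\kappa$ on $F_{123}\setminus E$ and $F_{124}\setminus E$. Thus $\ell'-\kappa\ell$ vanishes on $F_{123}+F_{124}=F_{12}$, contradicting independence.

*Case (ii): $q$ takes two values.* After relabelling, $S=\{i:q_i=0\}$ is $\{1,2\}$ or $\{1,2,3\}$. Choose $\eta^\circ\in E\cap\Delta$ whose largest components are exactly those in $S$. Then $E=\operatorname{span}(\mathbf 1,\eta^\circ)$, so $\ell'(\eta^\circ)\ne0$. We will violate separation near $\eta^\circ$.

Fix $v$ with $u^\top v=1$. By (5), $\Pi T$ consists of all $C$ such that $u^\top C$ vanishes on $E$. We can thus choose $X_b\in T$, linear in $b\in E^\perp$, with $\Pi X_b=vb^\top$. For distinct $i,j\in S$, define a linear form on the plane $E^\perp$ by
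$$\theta_{ij}(b)=\phi_{ij}(X_b,\eta^\circ).$$
By (8) and continuity, $\theta_{ij}(e_{ij})=0$. If $b$ restricts to $\ell$ on $F_{12}$, then $\phi_{12}(X_b,\cdot)=(w_0^\top v)\ell+\ell'$ there. Hence $\theta_{12}(b)=\ell'(\eta^\circ)\ne0$.

If $S=\{1,2,3\}$, the other two forms are also nonzero. Indeed, $\theta_{23}=0$ would make $\theta_{12}=\theta_{13}$ vanish at both $e_{12}$ and $e_{13}$, which span $E^\perp$. The argument for $\theta_{13}$ is symmetric.

Fix $b$ with $\theta_{ij}(b)\ne0$ for all distinct $i,j\in S$. It is not a multiple of any of these $e_{ij}$, and $b\perp\mathbf 1$. So there is a vector $\xi$, orthogonal to $b$ and $\mathbf 1$, whose components in $S$ are distinct. Take $\varepsilon>0$ so small that every $\zeta$ on the segment with ends $\eta^\pm=\eta^\circ\pm\varepsilon\xi$ lies in $\Delta$, has its components in $S$ larger than the others, and satisfies
$$\phi_{ij}(X_b,\zeta)\ne0\qquad(i,j\in S,\ i\ne j).\tag{10}$$
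The two ends have different classes.

Consider the map $M'\mapsto(I-vu^\top)\Pi M'$ from $\mathcal Q$ to $\{C:u^\top C=0\}$. It is a submersion at $M$, because $\Pi T$ contains the target space, and its differential vanishes on $X_b$. Hence $\mathcal Q$ contains a curve $M_t=M+tX_b+o(t)$ with $\Pi M_t=t\,vb_t^\top$ and $b_t\to b$. Let $\Sigma_t$ be the segment with ends
$$\eta^\pm-\frac{b_t^\top\eta^\pm}{b_t^\top b}\,b.$$
It converges to the original segment as $t\to0$, and lies in $\Delta\cap b_t^\perp$ for small $t\neq0$. By (4), for $\zeta\in\Sigma_t$,
$$M_t\zeta=MA_t\zeta,\qquad A_t=LM_t=I+tLX_b+o(t).$$

For small $t\ne0$, both $\zeta$ and $A_t\zeta$ lie in $\Delta$ and attain their maxima only in $S$. The directions of $\Sigma_t$ and $A_t\Sigma_t$ have distinct components in $S$. So both vectors have a class at all but finitely many points of $\Sigma_t$, and these classes agree by separation. At some $\zeta^*\in\Sigma_t$, the common class changes from $i$ to $j$, with $i,j\in S$. By continuity, $e_{ij}^\top\zeta^*=e_{ij}^\top A_t\zeta^*=0$. Therefore
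$$0=t\,\phi_{ij}(X_b,\zeta^*)+o(t),$$
with an error uniform in $\zeta^*$. By compactness, the quantities in (10) are bounded away from zero near the original segment. This contradiction completes Step 3.

**Step 4: The tangent space has unique virtual labels.** Equation (8) now holds on all of $F_{ij}$. So $g_{ijl}=w_{ij}+w_{jl}+w_{li}$ satisfies $g_{ijl}\eta^\top\in\mathcal R$ for every $\eta\in F_{ijl}$. If $c=3$, then $\mathcal R=0$ and $g_{123}=0$. If $c\ge4$ and, say, $g_{123}\ne0$, the identity
$$g_{123}-g_{124}+g_{134}-g_{234}=0$$
provides a second nonzero term. Then $\mathcal R$ contains two different subspaces of dimension $c-2$, contrary to (7).

Thus all the $g_{ijl}$ vanish, and $w_{ij}=W^\top e_{ij}$ for some $c\times n$ matrix $W$. Put $Y=P(L-W\Pi)$. By (8), $YX$ maps each $F_{ij}$ into itself. Lemma 1 gives a linear form $\lambda$ on $T$ such that
$$PY=Y,\qquad YM=P,\qquad YX=\lambda(X)P\quad(X\in T).\tag{11}$$

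The pair $(Y,\lambda)$ is unique. Indeed, row $i$ of the difference of two solutions annihilates $M$, so it has the form $u^\top\Pi$. Moreover, $u^\top\Pi X$ is a multiple of $e_i^\top P$ for all $X\in T$. Hence $u\eta^\top\in\mathcal R$ for a $(c-1)$-dimensional space of vectors $\eta$, and (7) forces $u=0$.

**Step 5: The virtual labels change only in scale.** Let $M$ vary over the regular part. In local $C^2$ coordinates, (11) is a uniquely solvable linear system with $C^1$ coefficients. So $Y$ and $\lambda_a=\lambda(\partial_aM)$ are $C^1$. Define
$$\Omega(X)=dY(X)+\lambda(X)Y.$$
Differentiating $YM=P$ gives $\Omega(X)M=0$. We may therefore write $e_{ij}^\top\Omega(X)=\omega_{ij}(X)^\top\Pi$, where $\omega_{ij}:T\to\mathbb R^n$ is linear and $\omega_{il}+\omega_{lj}=\omega_{ij}$.

Differentiating $Y\partial_aM=\lambda_aP$, and using the symmetry of second derivatives, gives
$$\partial_aY\,\partial_bM-\partial_bY\,\partial_aM=(\partial_a\lambda_b-\partial_b\lambda_a)P.$$
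Also $\lambda_aY\partial_bM=\lambda_bY\partial_aM$. Hence $\Omega(X)X'-\Omega(X')X$ is a multiple of $P$ for all $X,X'\in T$, and so
$$\omega_{ij}(X)^\top\Pi X'\eta=\omega_{ij}(X')^\top\Pi X\eta\qquad(\eta\in F_{ij}).$$
For $\eta\in F_{ij}\setminus E$, the vector $\Pi X'\eta$ is arbitrary. Thus $\Pi X\eta=0$ implies $\omega_{ij}(X)=0$.

Suppose that $\omega_{ij}$ has a nonzero component $\rho$. Choose independent linear forms $\mu,\mu'$ on $F_{ij}$, and apply Lemma 3 to $\rho(X)\mu(\eta)$ and $\rho(X)\mu'(\eta)$. The resulting functions $w,w'$ are nonzero and satisfy $\mu'w=\mu w'$, so they cannot both be constant. Consequently $k=\dim E=c-2$ and $E\subset F_{ij}$. By (7), $c\ge4$.

The inclusion $E\subset F_{ij}$ holds for every pair with $\omega_{ij}\ne0$. These pairs form a connected graph on all the classes, since for each other index $l$ at least one of $\omega_{il},\omega_{lj}$ is nonzero. Hence $E\subset\operatorname{span}(\mathbf 1)$, contradicting $\dim E\ge2$.

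Therefore $\Omega=P\Omega=0$, that is, $dY=-\lambda Y$. It follows that $Y/\|Y\|$ is a constant $Y_0$ on each component of the regular part. There $PY_0M=P/\|Y\|$, so the component lies in $\mathcal W(Y_0)$. This proves (a).

For (b), use induction on $m=\dim\mathcal Q$. There is nothing to prove if $m\le D$. Otherwise, write $\mathcal Q$ as a finite union of definable $C^2$ submanifolds. The regular parts of those of dimension $m$ are definable, so they have finitely many components. By (a), each component lies in some $\mathcal W(Y)$. What remains is definable, separated and of dimension less than $m$. ∎

### Proof of Theorem 4

The plan is to show that the decision boundaries are locally flat, and then to apply Theorem 3(b).

**Step 1: Localization.** For each pair $i<j$, fix distinct points $\eta',\eta''\in C_{ij}$, which exist because $c\ge3$. Choose a basis $b_1,\dots,b_{c-1}$ of $F_{ij}$ in the open convex cone $\{b\in F_{ij}:b^\top\eta'>0>b^\top\eta''\}$, and put $b_0=\sum_{a\ge1}b_a$. Each hyperplane $b_a^\perp$, $0\le a\le c-1$, meets the segment $[\eta',\eta'']$ and contains $e_{ij}$.

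Let $G\subset\Delta$ be the open set where components $i,j$ exceed the others. Let $U$ be a convex open neighbourhood of the segment in $\Delta$, with compact closure in $G$. Choose $\delta>0$ so that, for all pairs, every $A$ with $\mathbf 1^\top A=\mathbf 1^\top$ and operator norm $\|A-I\|<\delta$ satisfies the following:

- $\|A^{-1}\|\le2$, $A^{-1}U\subset G$ and $e_{ij}^\top A^{-1}e_{ij}>1$;
- the form $x\mapsto e_{ij}^\top A^{-1}x$ takes both signs on each $U\cap b_a^\perp$.

After splitting $\mathcal K$ into finitely many compact pieces, we may assume that $\|L_MM'-I\|<\delta$ for all $M,M'\in\mathcal K$. Let $\mathcal K_0$ consist of the matrices in $\mathcal K$ whose column space is not interior to the image of $\mathcal K$ in the Grassmannian. It is compact, and $\dim\mathcal K_0\le N$ by (D1), (D3) and Lemma 2.

**Step 2: A functional equation.** Fix $M\in\mathcal K\setminus\mathcal K_0$ and a pair $i<j$. For every small $\beta\in\mathbb R^{n\times c}$, select $M_\beta\in\mathcal K$ with chart coordinate $\beta$, taking $M$ itself for $\beta=0$. Put
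$$A_\beta=LM_\beta,\qquad\nu(\beta)^\top=\frac{e_{ij}^\top A_\beta^{-1}}{e_{ij}^\top A_\beta^{-1}e_{ij}}.$$
The function $\nu$ is bounded, and $\nu(\beta)^\top e_{ij}=1$. For $x\in U$, the point with coordinates $(x,\beta x)$ equals $M_\beta A_\beta^{-1}x$. The vector $A_\beta^{-1}x$ has class $i$ if $\nu(\beta)^\top x>0$, and class $j$ if $\nu(\beta)^\top x<0$.

Suppose that $\beta-\beta'=vb_a^\top$. By separation, the forms $\nu(\beta)$ and $\nu(\beta')$ never have opposite signs on $U\cap b_a^\perp$. Each takes both signs on this convex set. At a zero of one of them the other must also vanish, as we see by moving along $\pm e_{ij}$. They are therefore proportional on $b_a^\perp$, and equal there by the normalization. Thus
$$\nu(\beta)-\nu(\beta')\in\mathbb R\,b_a.\tag{12}$$

Consider the small matrices with $\beta e_{ij}=0$, written as $\beta=\sum_{a\ge1}v_ab_a^\top$. By (12) for $a\ge1$,
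$$\nu(\beta)=\nu(0)+\sum_{a\ge1}\gamma_a(v_a)b_a,\qquad\gamma_a(0)=0.$$
By (12) for $a=0$, the increment $\gamma_a(v_a+v)-\gamma_a(v_a)$ is the same for all $a$. Taking all $v_a=0$ shows that the $\gamma_a$ are one function $\gamma$. Taking $v_2=0$ then gives $\gamma(v_1+v)=\gamma(v_1)+\gamma(v)$. A bounded function that is additive near zero is linear near zero. Hence $\nu(\beta)=\nu(0)+\beta^\top w$ for some $w$ and all sufficiently small $\beta$ with $\beta e_{ij}=0$.

**Step 3: Flat boundaries.** Put $h_{ij}=L^\top\nu(0)+\Pi^\top w$. Every $p$ near $M\eta'$ with $\mathbf 1^\top p=1$ has coordinates $(x,\beta x)$, where $x=Lp\in U$ and $\beta=(\Pi p)\mathbf 1^\top$. Here $\beta e_{ij}=0$, so $\nu(\beta)^\top x=h_{ij}^\top p$. Thus, whenever $h_{ij}^\top p\ne0$, some matrix in $\mathcal K$ produces $p$ from a posterior of class $i$ or $j$, according to the sign.

Let $M'\in\mathcal K$ be near $M$, and let $\eta\in C_{ij}$ be near $\eta'$. Then $h_{ij}^\top M'\eta=0$, since otherwise perturbing $\eta$ towards the opposite class would violate separation. So $h_{ij}^\top M'$ is a multiple of $e_{ij}^\top$. The multiple is positive, because $h_{ij}^\top M=e_{ij}^\top/2$.

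A neighbourhood of $M$ in $\mathcal K$ therefore lies in
$$\mathcal S=\{M'\in\mathcal M:h_{ij}^\top M'\text{ is a positive multiple of }e_{ij}^\top\text{ for all }i<j\}.$$
This set is semialgebraic. It is separated, because the signs of the numbers $h_{ij}^\top p$ determine the class. Since $D\le N$ for $c\ge3$, Theorem 3(b) covers $\mathcal S$ by finitely many sets $\mathcal W(Y)$ and a semialgebraic remainder of dimension at most $N$. Countably many such neighbourhoods cover $\mathcal K\setminus\mathcal K_0$. Each remainder is a countable union of compact sets, so (D2) completes the proof. ∎
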